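# The Cluster Trellis Is an Asymptotically Optimal Pure Dynamic Program for Dasgupta's Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster trellis of Greenberg et al. performs exact inference over the hierarchical clusterings of $N$ points in $O(3^N)$ operations. Arbitrary potentials take that long to read, but Dasgupta's cost has only $\binom N2$ parameters, so a better recursion might exist. We prove that no pure dynamic program improves on the trellis's number of comparisons, even in the leading constant. A pure dynamic program is a fixed sequence of minima and positive linear combinations, here with free access to all affine functions of the weights. If it computes Dasgupta's optimum for all nonnegative weights, it makes at least $(1-e^{-\Omega(N)})\,3^N/2$ comparisons. The trellis makes fewer than $3^N/2$. The same bound holds for the additions of a subtraction-free circuit that approximates the partition function within any factor independent of the weights. We also give $(1-e^{-\Omega(N)})\,3^N/2$ explicit instances of which a pure dynamic program with $s$ comparisons solves at most $s+1$, provided that it never underestimates the optimum. A sparse trellis attains this trade-off exactly. For the correlation energy used in cancer genomics, pure dynamic programs need $\Omega(3^N/N)$ comparisons. The bounds do not cover algorithms that subtract intermediate values or branch on the data.

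## 1 Introduction

Exact inference in hierarchical clustering ranges over $(2N-3)!!$ binary trees. Greenberg et al. [1] reduce this to $O(3^N)$ operations with the cluster trellis, which stores a value for every subset of the data and examines every split of every subset. They apply it to Dasgupta's cost, jet physics and cancer genomics. For larger datasets they propose a sparse trellis that keeps only some of the splits.

If the potential of each split is a black box, all $(3^N+1)/2-2^N$ potentials must be inspected. This argument says nothing about the models used in [1], whose potentials are generated by polynomially many numbers. A program that knows this structure can regroup terms, share partial sums, and use states that are not clusters. We ask how much this freedom can save.

A *hierarchy* $H$ on a set $X$ of $N$ points is a rooted binary tree with leaf set $X$, identified with its family of clusters. The *split* of a non-singleton cluster is the pair of its children. Let $H(i,j)$ be the smallest cluster containing the distinct points $i$ and $j$. Write $d_H(i,j)=|H(i,j)|$, and let $h_H(i,j)$ be the depth of $H(i,j)$, with the root at depth $0$.

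**Definition 1 (Dasgupta's Cost [2]).** For weights $w\in\mathbb R_{\ge0}^{\binom X2}$, the cost of $H$ is $\langle w,d_H\rangle$. The optimum and the partition function are

$$\mathrm{OPT}(w)=\min_H\,\langle w,d_H\rangle,\qquad Z(w)=\sum_H e^{-\langle w,d_H\rangle}.$$

The inverse temperature is absorbed into $w$. Minimizers of the cost are the MAP hierarchies.

**Definition 2 (Pure Dynamic Program).** A *pure dynamic program* is a finite sequence of gates, chosen before $w$ is seen. Each gate is one of the following:

- an *input*, which is any affine function of $w$, with real coefficients of any sign;
- a *combination*, which is a linear combination of earlier gates with positive real coefficients;
- a *comparison*, which is the minimum of two earlier gates.

The last gate is the output $f$. The program is *sound* if $f(w)\ge\mathrm{OPT}(w)$ for all $w\ge0$. It *solves* $w$ if $f(w)=\mathrm{OPT}(w)$.

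We charge only for comparisons. The model contains the usual $(\min,+)$ circuits [3, 4] and their extension by scalar multiplication [5]. After negation, it also contains input-convex neural networks [6, 7], with one comparison per ReLU or rank-two maxout neuron.

The trellis is a pure dynamic program. At a cluster $S$ it takes a minimum over $2^{|S|-1}-1$ splits, so it makes

$$t_N=\sum_{|S|\ge2}\big(2^{|S|-1}-2\big)=\frac{3^N+3}{2}-2^{N+1}+N$$

comparisons. Every pre-built sparse trellis is a sound pure dynamic program.

**Contributions of this Paper.** We prove the following lower bounds.

- **MAP Inference.** A pure dynamic program that computes $\mathrm{OPT}$ for all $w\ge0$ needs $(1-e^{-\Omega(N)})\,t_N$ comparisons (Theorem 3).
- **The Partition Function.** A subtraction-free circuit needs as many additions, even to approximate $Z$ within a factor independent of $w$ (Corollary 4).
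- **Sparse Trellises.** On an explicit set of instances with weights $O(\log N)$, no sound pure dynamic program solves more instances than a suitable sparse trellis with the same number of comparisons (Theorem 5).
- **Cancer Genomics.** Pure dynamic programs for the correlation energy of [1] need $\Omega(3^N/N)$ comparisons (Theorem 7).

The proofs have two ingredients. First, $k$ pairwise adjacent vertices of a polyhedron force $k-1$ comparisons. Second, the vectors $d_H$ contain a pairwise adjacent family with almost one member for each split in the trellis.

## 2 Lower Bounds for the Full Trellis

### 2.1 Counting Comparisons

Let $V\subset\mathbb R^m$ be finite, and let $F(w)=\min_{v\in V}\langle w,v\rangle$ for $w\ge0$. Inequalities between vectors are coordinatewise.

**Definition 3 (Adjacency).** Distinct $u,v\in V$ are *adjacent* if every random element $U$ of $V$ with $\mathbb E\,U\le(u+v)/2$ satisfies $\Pr(U=u)=\Pr(U=v)=1/2$. A *witness* for $u$ is a strictly positive $w$ at which $u$ is the unique minimizer of $\langle w,\cdot\rangle$ over $V$.

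Geometrically, adjacent vectors span an edge of $\operatorname{conv}(V)+\mathbb R^m_{\ge0}$.

**Theorem 1.** *Let $K\subseteq V$ consist of at least two pairwise adjacent vectors. Then every $u\in K$ has a witness. Fix any witnesses $w^u$, and let a pure dynamic program with $s$ comparisons satisfy $f(w)\ge F(w)$ for all $w\ge0$. Then $f(w^u)=F(w^u)$ for at most $s+1$ vectors $u\in K$.*

The proof is in §A.1. It exchanges the value of one gate between the runs on two witnesses. Adjacency restricts this exchange so strongly that each comparison accounts for only one member of $K$.

### 2.2 A Family of Adjacent Hierarchies

A split in the trellis divides $X$ into a pair of siblings $\{L,R\}$ and a remainder $C$. We attach a hierarchy to almost every such division.

Let $N\ge6$. Fix a hierarchy $M$ obtained by repeatedly halving $X$ as evenly as possible. Its leaves have depth at most $\lceil\log_2N\rceil$. Call the children $X_0,X_1$ of its root the *halves*. For nonempty $S\subseteq X$, the restriction $M|_S=\{Y\cap S:Y\in M\}\setminus\{\emptyset\}$ is a hierarchy on $S$.

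**Definition 4 (Balanced Configuration).** A *balanced configuration* $\pi=(\{L,R\},C)$ is a partition of $X$ into three *parts*, each containing more than a quarter of each half. Its hierarchy is

$$H_\pi=\{X,\;L\cup R\}\;\cup\;M|_L\;\cup\;M|_R\;\cup\;M|_C .$$

Let $k_N$ be the number of balanced configurations.

Distinct configurations give distinct hierarchies, since $C$ is the smaller child of the root.

**Proposition 2.** *The vectors $d_{H_\pi}$ are pairwise adjacent in $V=\{d_H:H\text{ a hierarchy on }X\}$. Moreover,*

$$k_N\ge\frac{3^N}{2}\Big(1-6e^{-\lfloor N/2\rfloor/72}\Big).$$

The proof is in §A.3. Its main difficulty is that the two configurations can be in any relative position. They may differ in one point, or have the same parts with a different one designated as $C$. None of these cases can be discarded if we are to keep the leading constant.

### 2.3 Computing the MAP Hierarchical Clustering

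**Theorem 3.** *Every pure dynamic program that computes $\mathrm{OPT}(w)$ for all $w\ge0$ makes at least $k_N-1$ comparisons. Hence the minimum number of comparisons is*

$$\big(1-e^{-\Omega(N)}\big)\,t_N=\big(\tfrac12-o(1)\big)\,3^N .$$

The lower bound is Theorem 1 applied to Proposition 2, and the trellis gives the upper bound.

The bound has content at the sizes for which the trellis is used. For $N=20$, each half must be divided into sets of sizes $3,3,4$, which gives $k_{20}=12600^2/2=79{,}380{,}000$. Since $t_{20}=1{,}741{,}295{,}070$, the trellis is then within a factor $22$ of optimal.

### 2.4 Computing the Partition Function

A *subtraction-free circuit* has inputs $c\,e^{-\langle x,w\rangle}$, for arbitrary $c>0$ and real vectors $x$, and binary gates $+$ and $\times$. The trellis computes $Z$ with such a circuit and $t_N$ additions.

**Corollary 4.** *Let the output $\widehat Z$ of a subtraction-free circuit satisfy $Z(w)/\Gamma\le\widehat Z(w)\le\Gamma Z(w)$ for all $w\ge0$, where $\Gamma$ may depend on $N$ but not on $w$. Then the circuit has at least $k_N-1$ additions.*

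The proof is in §A.4.

The restriction on subtraction is necessary. If $w(S)$ is the total weight inside $S$, then

$$Z(S)=e^{-|S|w(S)}\sum_{\{L,R\}}\big(e^{|S|w(L)}Z(L)\big)\big(e^{|S|w(R)}Z(R)\big),$$

where the sum is over the splits of $S$. For each value of $|S|$ this is a subset convolution. The algorithm of Björklund et al. [8], which subtracts, therefore evaluates $Z$ in $2^NN^{O(1)}$ arithmetic operations.

## 3 Lower Bounds for the Sparse Trellis

A sparse trellis saves comparisons by giving up exactness on some inputs. To measure this trade-off, associate with each balanced configuration the *test instance*

$$w^\pi(i,j)=1+h_{H_\pi}(i,j).$$

Its weights are integers between $1$ and $\lceil\log_2N\rceil+2$.

**Theorem 5.** *A sound pure dynamic program with $s$ comparisons solves at most $s+1$ of the $k_N$ test instances. Conversely, any $s+1$ test instances are solved by a sparse trellis with exactly $s$ comparisons.*

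Thus a sound program with $(3-\delta)^N$ comparisons, for fixed $\delta>0$, solves an exponentially small fraction of the test instances. Small relative errors do not help programs with integer coefficients either.

**Corollary 6.** *Suppose all coefficients and constants of a pure dynamic program are integers, and $\mathrm{OPT}(w)\le f(w)\le(1+\varepsilon)\mathrm{OPT}(w)$ for all $w\ge0$, where $\varepsilon\le3/\big(N^3(\lceil\log_2N\rceil+2)\big)$. Then the program makes at least $k_N-1$ comparisons.*

Both proofs are in §A.5.

The test instances are ground-truth inputs in the sense of Cohen-Addad et al. [9], and algorithms that branch on the data solve them in polynomial time. Theorem 5 measures the price of fixing a sound computation in advance, as a pre-built trellis does.

## 4 Cancer Genomics

**Probabilistic Model.** The genomics energy of [1] charges each split for the positive affinities that cross it and for the negative affinities that remain inside either child. The first charge adds up to a constant over the hierarchy. An affinity $-w(i,j)\le0$ is charged twice, once per ordered pair, for each non-root cluster containing $i$ and $j$. For nonpositive affinities, the total energy of $H$ is therefore $2\langle w,h_H\rangle$.

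**Results.** The trellis is optimal for this energy up to a factor $O(N)$.

**Theorem 7.** *Let $k=\lfloor N/3\rfloor\ge2$. Every pure dynamic program that computes $\min_H\langle w,h_H\rangle$ for all $w\ge0$ makes at least*

$$\frac{(3k-3)!}{((k-1)!)^3}-1=\Omega(3^N/N)$$

*comparisons.*

The proof is in §A.6.

## 5 Related Work

Schnorr [10] and Jerrum and Snir [3] proved exact lower bounds for monotone computation, the latter for the permanent and Hamiltonian cycle polynomials among others. Jukna [4] obtains tropical lower bounds from Sidon-type conditions. Exchanging the value of a gate between two runs is a standard device in that literature. Its counting arguments do not apply directly here, because the vectors $d_H$ are not $0/1$ vectors and our gates can scale and translate arbitrarily.

Hertrich and Loho [7] bound the size of input-convex networks from below by extension complexity. Hertrich and Stargalla [5] allow scalar multiplication and prove exponential bounds for assignment and directed spanning trees, with smaller bases than are known for ordinary tropical circuits. For Dasgupta's cost, Roy and Pokutta [11] rule out constant-factor linear and semidefinite relaxations of polynomial size. We know of no earlier circuit lower bound with base $3$ for this cost.

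The closest antecedent of Theorem 1 is a result in Valerdi [12], credited there to Santos: a clique of size $k$ in the graph of a polytope forces *depth* $\lceil\log_2k\rceil$. We use the same rigidity of triangles under Minkowski sums, which goes back to Shephard [13]. Theorem 1 bounds *size* in the presence of shared subcomputations, and it covers programs that are only sometimes exact. Bondarenko [14] earlier used the clique number of a polytope as a lower bound for a class of decision-tree algorithms.

Several ways of accelerating the trellis lie outside our model. These include A* search [15] and fast subset convolution [8]. Stoian [16] recently derived sub-$3^n$ algorithms for min-sum subset convolution from fast min-plus matrix products. Theorem 3 shows that no such saving can be realized by a pure dynamic program, even when the potentials come from Dasgupta's cost.

## 6 Conclusion

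Among pure dynamic programs for Dasgupta's cost, the cluster trellis makes the fewest comparisons possible, up to an exponentially small relative error. On our test instances, sparse trellises are exactly optimal among sound programs at every budget. Any substantial saving in exact inference must therefore use subtraction, branching, or another operation outside the model.

We leave open the factor $N$ in Theorem 7, the cost of approximating the optimum within a fixed ratio, and the jet model of [1], whose energy is not linear in the data.

## A Appendix

### A.1 Proof of Theorem 1

Let $Q=\operatorname{conv}(V)+\mathbb R^m_{\ge0}$.

**Witnesses exist.** Take distinct $u,v\in K$. Suppose a random element $U_0$ of $V\setminus\{u\}$ had $\mathbb E\,U_0\le u$. The equal mixture of $U_0$ and $v$ would have mean at most $(u+v)/2$ and never equal $u$, contrary to adjacency. So $u\notin\operatorname{conv}(V\setminus\{u\})+\mathbb R^m_{\ge0}$. A strictly separating functional is nonnegative, and a small perturbation makes it a witness.

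It follows that no three members of $K$ are collinear, since the middle one could not be a unique minimizer.

**Two facts about $Q$.**

(Q1) *If an affine function is at least $F$ on $\mathbb R^m_{\ge0}$, its gradient $x$ lies in $Q$.* Scaling $w$ to infinity gives $\langle w,x\rangle\ge F(w)$ for all $w\ge0$. Hence no hyperplane separates $x$ from $Q$.

(Q2) *If $u,v$ are adjacent, $x,x'\in Q$, and $x+x'=u+v$, then $x\in[u,v]$.* Choose random elements $U_1,U_2$ of $V$ with $\mathbb E\,U_1\le x$ and $\mathbb E\,U_2\le x'$. By adjacency, their equal mixture is supported on $\{u,v\}$ and has mean exactly $(u+v)/2$. Thus $x=\mathbb E\,U_1\in[u,v]$.

**Linearizing a run.** Let $K_0=\{u\in K:f(w^u)=F(w^u)\}$. For $u\in K_0$, run the program on $w^u$. At every comparison, retain one argument that attains the minimum and delete the other wire.

In the resulting network, each gate $g$ computes an affine function $\ell_g^u$. By induction, $\ell^u_g\ge g$ everywhere, with equality at $w^u$. Let $x_g^u$ be the gradient of $\ell_g^u$.

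At the output we have $\ell^u_{\rm out}\ge f\ge F$ on the orthant, with equality at $w^u$. Near $w^u$, the function $F$ equals $\langle\cdot,u\rangle$. An affine function with a local minimum is constant, so $x^u_{\rm out}=u$.

Call $g$ *active* for $u$ if retained wires lead from $g$ to the output. In that case, the output of the network depends on the value at $g$ with a coefficient $\kappa_g^u>0$.

**Exchanging a gate.** Let $g$ be active for distinct $u,v\in K_0$, and put $\delta=x_g^v-x_g^u$. In the network for $u$, overwrite $g$ by $\ell_g^v$. Since $\ell_g^v\ge g$, the new output is still at least $f$. By (Q1), $u+\kappa_g^u\delta\in Q$. Symmetrically, $v-\kappa_g^v\delta\in Q$.

Put $\kappa=\min(\kappa^u_g,\kappa^v_g)$. By convexity, $u+\kappa\delta$ and $v-\kappa\delta$ both lie in $Q$. Now (Q2) gives a scalar $\lambda_{uv}=\lambda_{vu}$ with

$$x_g^v-x_g^u=\lambda_{uv}(v-u).$$

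If $g$ is active for three distinct vectors $u,v,z$, then

$$\lambda_{uv}(v-u)+\lambda_{vz}(z-v)+\lambda_{zu}(u-z)=0.$$

These vectors are not collinear, so the three scalars are equal. Consequently, one scalar serves all pairs for which $g$ is active.

Say that $g$ *distinguishes* $u$ and $v$ if it is active for both and $x_g^u\ne x_g^v$. We have proved:

(∗) *A gate that distinguishes one pair distinguishes every pair for which it is active.*

**Counting.** Start with $K'=K_0$, and repeat the following while $|K'|\ge2$. The output distinguishes every pair, so there is a first gate $g$ that distinguishes a pair in $K'$.

This gate is not an input, whose gradient is fixed. It is not a combination either: all its arguments would be active for the pair, and one of them would distinguish it. So $g$ is a comparison.

Suppose $g$ is active for distinct $u,v\in K'$ that retain the same argument $g'$. By (∗), $g$ distinguishes them. Then so does the earlier gate $g'$, a contradiction. Since $g$ has two arguments, it is active for exactly two members of $K'$.

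Delete one of these two from $K'$. The gate $g$ never again distinguishes a pair in $K'$, so each round uses a new comparison. Hence $s\ge|K_0|-1$. ∎

### A.2 Two Elementary Lemmas

In any triple of points, a hierarchy joins one pair first, namely the pair $\{i,j\}$ with the smallest $H(i,j)$. The first lemma is known [2, 9, 17], and we include its short proof.

**Lemma 8.** *The sum of the coordinates of $d_H$ is $(N^3-N)/3$ for every $H$. Each of $d_H$ and $h_H$ determines $H$. If, in every triple, the pair that $H_0$ joins first has strictly the largest weight, then $H_0$ is the unique minimizer of Dasgupta's cost.*

*Proof.* A third point $z$ lies in $H(i,j)$ exactly when $\{i,j\}$ is not the pair joined first in $\{i,j,z\}$. So the pairs joined first determine $H$, and they can be read from either $d_H$ or $h_H$. It also follows that

$$\langle w,d_H\rangle=2\sum_{\{i,j\}}w(i,j)+\sum_{\text{triples}}\big(\text{total weight of the two pairs not joined first}\big).$$

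Taking all weights equal to $1$ gives the first claim. Under the hypothesis of the last claim, $H_0$ minimizes every term, and any other hierarchy is strictly worse on some triple. ∎

Below, a bipartition always has two nonempty sides.

**Lemma 9.** (a) *Any two bipartitions of a set separate a common pair.*

(b) *Let disjoint nonempty sets $L,R$ be covered by pairwise disjoint blocks. Join $i\in L$ to $j\in R$ when they lie in different blocks. If this graph is disconnected, then either one of $L,R$ lies inside a block that the other meets, or $L$ and $R$ meet exactly the same two blocks.*

*Proof.* (a) The pairs separated by the first bipartition form a connected graph, so one of them crosses the second.

(b) If one set lies in a block that the other misses, the graph is complete bipartite. So suppose each set meets at least two blocks. Then no vertex is isolated. If one set meets at least three blocks, any two vertices of the other have a common neighbor, and the graph is connected. If both meet exactly two blocks, but not the same two, some vertex of $R$ is adjacent to all of $L$, and again the graph is connected. ∎

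### A.3 Proof of Proposition 2

**The count.** Label the points independently and uniformly by $L$, $R$ or $C$. By Hoeffding's inequality, a given label occurs at most $|X_b|/4$ times in $X_b$ with probability at most $e^{-|X_b|/72}$. There are six such events, and each configuration corresponds to two labelings. This gives the bound on $k_N$.

**Setup.** Fix distinct balanced configurations $\pi=(\{L,R\},C)$ and $\pi'=(\{L',R'\},C')$. Write $P=L\cup R$, $P'=L'\cup R'$, $T=H_\pi$ and $T'=H_{\pi'}$. Balance has the following consequences.

- Each part contains more than a quarter, and less than half, of each $X_b$ and of $X$.
- Each of $P,P'$ contains more than half of each $X_b$ and of $X$.
- Each part $Y$ meets both halves, and its split in its own hierarchy is $\{Y\cap X_0,Y\cap X_1\}$.

Let $U$ be a random hierarchy with $\mathbb E\,d_U\le(d_T+d_{T'})/2$. Statements about $U$ are meant almost surely. The coordinate sum is constant by Lemma 8, so equality holds. In terms of $r_H=N-d_H$,

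$$\mathbb E\,r_U=(r_T+r_{T'})/2. \tag{1}$$

We use the following fact throughout.

(F) *If $i,j\in S\in H$, then $r_H(i,j)\ge N-|S|$, with equality exactly when the split of $S$ separates $i$ and $j$.*

We determine $U$ from the root downward.

#### Step 1: The first split on which $T$ and $T'$ differ

Two bipartitions *cross* if all four intersections of their sides are nonempty. Distinct bipartitions that do not cross have the form $\{A,D\cup B\}$ and $\{A\cup D,B\}$, with $A,D,B$ disjoint and nonempty.

**Lemma 10.** *Let $S$ be a cluster of $T$, $T'$ and $U$ that $T$ and $T'$ split differently. Suppose one of the following holds.*

1. *The two splits cross.*
2. *The splits are $\{A,D\cup B\}$ in $T$ and $\{A\cup D,B\}$ in $T'$. There are $j\in D$, $a\in A$ and $b\in B$ such that the split of $D\cup B$ in $T$ separates $j$ from $b$, and the split of $A\cup D$ in $T'$ separates $j$ from $a$.*

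*Then $U$ splits $S$ as $T$ does with probability $1/2$, and as $T'$ does with probability $1/2$.*

*Proof.* For pairs in $S$, put $\rho=r-(N-|S|)\ge0$. A pair separated by both given splits has $\mathbb E\,\rho_U=0$, so the split of $S$ in $U$ separates it too.

In case 1, let the splits be $\{A_1,A_2\}$ and $\{A_1',A_2'\}$. Then $U$ separates $A_1\cap A_1'$ from $A_2\cap A_2'$, and $A_1\cap A_2'$ from $A_2\cap A_1'$. So it uses one of the two splits.

By Lemma 9(a), some pair in $A_1$ is separated both by the split of $A_1$ in $T$ and by $\{A_1',A_2'\}$. On this pair $\rho_T=|A_2|$ and $\rho_{T'}=0$, while $\rho_U\ge|A_2|$ whenever $U$ uses $\{A_1,A_2\}$. By (1), that event has probability at most $1/2$. The same holds for the other split, so both probabilities equal $1/2$.

In case 2, $U$ separates $A$ from $B$. Its split is therefore $\{A\cup D_1,D_2\cup B\}$, with $D=D_1\sqcup D_2$. We have $\rho_T(j,b)=|A|$ and $\rho_{T'}(j,b)=0$. If $j\in D_2$, then $\rho_U(j,b)\ge|A|+|D_1|$. Applying (1) to $\{j,b\}$, and symmetrically to $\{j,a\}$, gives

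$$\frac12\ge\Pr(j\in D_2)+\frac{\mathbb E\big[|D_1|\,\mathbf 1_{j\in D_2}\big]}{|A|},\qquad \frac12\ge\Pr(j\in D_1)+\frac{\mathbb E\big[|D_2|\,\mathbf 1_{j\in D_1}\big]}{|B|}.$$

The two probabilities sum to $1$. Hence both equal $1/2$, and both expectations vanish. So $j\in D_2$ forces $D_1=\emptyset$, and $j\in D_1$ forces $D_2=\emptyset$. ∎

**Suppose $C=C'$.** All pairs in $C\times P$ have $r_T=r_{T'}=0$, so the root split of $U$ is $\{C,P\}$. We apply Lemma 10 to $S=P$. If the splits do not cross, then $A$, $B$, $A\cup D$ and $D\cup B$ are all parts. Choose any $j\in D$, and choose $a\in A$ and $b\in B$ in the half not containing $j$. The lemma applies, and we may go directly to Step 3.

**Suppose $C\ne C'$.** We apply Lemma 10 to $S=X$. The root splits differ, because $C,C'$ are their smaller sides. Also $P\cap P'\ne\emptyset$. If the splits do not cross, then up to exchanging $T$ and $T'$ there are two cases.

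*Case $C\subsetneq C'$.* Here $A=C$, $D=C'\setminus C$ and $B=P'$. Choose any $j\in D$. The set $P'\subset P$ is larger than each of $L,R$, so it meets both. Choose $b\in P'$ on the side of $\{L,R\}$ opposite to $j$. Choose $a\in C$ in the half not containing $j$.

*Case $C\cap C'=\emptyset$.* Here $A=C$, $D=P\cap P'$ and $B=C'$. If $C'$ meets both $L$ and $R$, put $J=D$. Otherwise let $J\subseteq D$ be whichever of $L,R$ is disjoint from $C'$. Every $j\in J$ is separated by $\{L,R\}$ from some $b\in C'$. Define $J'$ symmetrically.

It remains to find $j\in J\cap J'$. This is immediate if either set is $D$. Otherwise, if $J\cap J'$ were empty, $J,J',C,C'$ would be four disjoint sets of size greater than $N/4$, which is impossible.

Thus, when $C\ne C'$, there are complementary events $\Omega,\Omega'$ of probability $1/2$ on which the root split of $U$ is $\{C,P\}$ and $\{C',P'\}$, respectively.

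#### Step 2: The second split, when $C\ne C'$

Call $T$ *settled* if $U$ splits $P$ as $\{L,R\}$ on $\Omega$. Define this for $T'$ symmetrically. We prove that both are settled.

Put $\Delta=r_U-r_T$ on $\Omega$ and $\Delta=r_U-r_{T'}$ on $\Omega'$. By (1), $\mathbb E\,\Delta(e)=0$ for every pair $e$. Call $e$ *safe for $T$* if $\Delta(e)\ge0$ on $\Omega$, and *safe for $T'$* if $\Delta(e)\ge0$ on $\Omega'$.

The *blocks* of $T$ are $L$, $R$, $C\cap X_0$ and $C\cap X_1$. For a pair whose points lie in different blocks, the smallest common cluster in $T$ is $X$, $P$ or $C$. These are clusters of $U$ on $\Omega$, so the pair is safe for $T$ by (F). The same holds for the blocks of $T'$.

A pair in $L\times R$ that is safe for $T'$ is thus safe for both, and has $\Delta=0$. By (F):

(S) *On $\Omega$, the split of $P$ in $U$ separates every pair in $L\times R$ that is safe for $T'$.*

Let $G$ be the bipartite graph on $L\cup R$ formed by these pairs. If $G$ is connected, then $T$ is settled. The symmetric statements hold for $T'$.

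**Claim 1.** *If one of $T,T'$ is settled, so is the other.*

Suppose $T'$ is settled. On $\Omega'$, all three parts of $\pi'$ are then clusters of $U$. By (F), every pair with one point in each half is safe for $T'$. So $G$ contains the complete bipartite graphs

$$(L\cap X_0)\times(R\cap X_1)\quad\text{and}\quad(L\cap X_1)\times(R\cap X_0),$$

which together cover its vertices.

The set $P\cap X_0$ is too large to lie in one part of $\pi'$. By Lemma 9(a), some pair in $(L\cap X_0)\times(R\cap X_0)$ has its points in different parts of $\pi'$. This edge joins the two subgraphs, so $G$ is connected.

**Claim 2.** *If $T$ is not settled, one of the following holds.*

(i) *One of $L,R$ lies inside some $Y\in\{L',R'\}$, and the other meets $Y$.*

(ii) *$C'\subsetneq C$, and each of $L,R$ meets both $L'$ and $R'$.*

Since $G$ is disconnected, Lemma 9(b) applies with the blocks of $T'$. A block containing $L$ or $R$ meets both halves, so it is $L'$ or $R'$. This gives (i).

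Otherwise $L$ and $R$ meet exactly the same two blocks. If one of these were $C'\cap X_b$, then $P\cap X_{1-b}$ would lie in the other, and hence in one part of $\pi'$. That is impossible by size. So the two blocks are $L'$ and $R'$. Then $P\subseteq P'$, and (ii) follows from $C\ne C'$.

**Claim 3.** *At least one of $T,T'$ is settled.*

Suppose neither is. If (ii) holds for $T$, then neither alternative can hold for $T'$: neither $L'$ nor $R'$ lies in $L$ or in $R$, and $C\not\subset C'$. By symmetry, (i) holds for both.

Name the parts so that $R\subset R'$ and $D:=L\cap R'\ne\emptyset$. Since $R'$ meets both $L$ and $R$, and $L'$ misses $R$, alternative (i) for $T'$ gives $L'\subset L$. Hence

$$L=L'\sqcup D\sqcup(L\cap C'),\qquad R'=R\sqcup D\sqcup(R'\cap C).$$

Put $\alpha=|L\cap C'|$ and $\gamma=|R'\cap C|$. They are not both zero, since otherwise $P=P'$.

Every pair in $(L\setminus D)\times R$ has its points in different blocks of $T'$. By (S), on $\Omega$ the split of $P$ in $U$ is $\{L\setminus D_1,\;R\cup D_1\}$ for a random $D_1\subseteq D$. Symmetrically, on $\Omega'$ the split of $P'$ is $\{L'\cup D_2,\;R'\setminus D_2\}$ for a random $D_2\subseteq D$.

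Fix $j\in D$, and put $p=\Pr(j\in D_1\mid\Omega)$ and $p'=\Pr(j\in D_2\mid\Omega')$. Choose $i\in R$ and $i'\in L'$ in the half not containing $j$. Then

$$r_T(i,j)=|C|,\quad r_{T'}(i,j)=N-|R'|,\quad r_T(i',j)=N-|L|,\quad r_{T'}(i',j)=|C'|.$$

Fact (F) gives the following lower bounds.

| Event | $\Delta(i,j)$ is at least | $\Delta(i',j)$ is at least |
|---|---|---|
| $\Omega$ and $j\notin D_1$ | $0$ | $0$ |
| $\Omega$ and $j\in D_1$ | $\lvert L'\rvert+\alpha$ | $-\lvert R\rvert$ |
| $\Omega'$ and $j\notin D_2$ | $0$ | $0$ |
| $\Omega'$ and $j\in D_2$ | $-\lvert L'\rvert$ | $\lvert R\rvert+\gamma$ |

In the first row, the split of $P$ separates $i$ from $j$, while $i',j$ lie in the cluster $L\setminus D_1\subseteq L$. In the second row, $i,j$ lie in the cluster $R\cup D_1$, so

$$r_U(i,j)\ge N-|R|-|D|=|C|+|L'|+\alpha.$$

In that row the split of $P$ separates $i'$ from $j$, so $\Delta(i',j)=|C|-(N-|L|)=-|R|$. The last two rows are symmetric.

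Both columns have expectation zero. Therefore

$$p'\ge p\Big(1+\frac{\alpha}{|L'|}\Big),\qquad p\ge p'\Big(1+\frac{\gamma}{|R|}\Big).$$

Since $\alpha+\gamma>0$, these force $p=p'=0$. This holds for every $j\in D$, so $D_1=D_2=\emptyset$. Both hierarchies are then settled, a contradiction.

By Claims 1 and 3, both $T$ and $T'$ are settled.

#### Step 3: Inside the parts

In all cases we now have complementary events of probability $1/2$. On the first, $U$ contains $P,L,R,C$. On the second, it contains $P',L',R',C'$.

Let $w^\circ=1+h_M$. Among the hierarchies containing $P,L,R,C$, the contribution to $\langle w^\circ,d_H\rangle$ of pairs in different parts is fixed. The pairs inside a part $Y$ contribute Dasgupta's cost of the sub-hierarchy on $Y$. By Lemma 8, this is uniquely minimized by $M|_Y$. So $T$ is the unique minimizer in this class, and likewise $T'$ in its class.

By (1), the expected cost of $U$ under $w^\circ$ is the average of the costs of $T$ and $T'$. Hence $U=T$ on the first event and $U=T'$ on the second. ∎

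### A.4 Proof of Corollary 4

Replace each input $c\,e^{-\langle x,w\rangle}$ by $\langle x,w\rangle$, each product by a sum, and each addition by a comparison. By induction over the gates, the resulting pure dynamic program computes

$$f(w)=-\lim_{\tau\to\infty}\tau^{-1}\log\widehat Z(\tau w).$$

Since $|\log\widehat Z-\log Z|\le\log\Gamma$, this limit equals $-\lim_{\tau\to\infty}\tau^{-1}\log Z(\tau w)=\mathrm{OPT}(w)$ for all $w\ge0$. Theorem 3 applies. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

By Lemma 8, $w^\pi$ is a witness for $d_{H_\pi}$. The first statement of Theorem 5 follows from Theorem 1 and Proposition 2.

For the converse, take a set $\Pi$ of $s+1$ balanced configurations. Keep exactly the splits that occur in some $H_\pi$ with $\pi\in\Pi$. This sparse trellis contains each such $H_\pi$, so it solves each $w^\pi$.

A non-singleton cluster $Y$ with $|Y|<N/2$ has only one split in this trellis, namely the root split of $M|_Y$. It needs no comparison. The other non-singleton clusters are $X$ and the distinct sets $L\cup R$, say $q$ of them. The root has $q$ splits and needs $q-1$ comparisons. The sets $L\cup R$ have $s+1$ splits in total and need $s+1-q$ comparisons. The sum is $s$. ∎

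For Corollary 6, Lemma 8 gives

$$\mathrm{OPT}(w^\pi)\le\big(\lceil\log_2N\rceil+2\big)\frac{N^3-N}{3},$$

so $\varepsilon\,\mathrm{OPT}(w^\pi)<1$. Both $f(w^\pi)$ and $\mathrm{OPT}(w^\pi)$ are integers, so they are equal. The program is sound and solves all $k_N$ test instances, and Theorem 5 applies. ∎

### A.6 Proof of Theorem 7

We may assume $N=3k$ by giving weight zero to all pairs involving the remaining points. This does not change the optimum: restricting a hierarchy cannot increase $h$, and extra points can be attached at a leaf without changing $h$ on the other pairs.

Fix three points $a,b,c$. Consider the ordered partitions $\pi=(L,R,C)$ into sets of size $k$ with $a\in L$, $b\in R$ and $c\in C$. There are $(3k-3)!/((k-1)!)^3=\Theta(3^N/N)$ of them.

Fix positive weights $w^\circ$ that are linearly independent over $\mathbb Q$. Let $T_\pi$ minimize $\langle w^\circ,h_H\rangle$ among the hierarchies containing $L,R,C$ and $P=L\cup R$. The minimizer is unique, because $h_H$ is an integer vector that determines $H$. Distinct partitions give distinct hierarchies. By Theorem 1, it suffices to prove that the vectors $h_{T_\pi}$ are pairwise adjacent.

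Let $T,T'$ belong to distinct partitions $\pi,\pi'$, and suppose $\mathbb E\,h_U\le(h_T+h_{T'})/2$.

**Case $C=C'$.** The pairs in $C\times P$ have $h_T=h_{T'}=0$, so the root split of $U$ is $\{C,P\}$. Thus $h_U\ge1$ inside $P$.

The splits $\{L,R\}$ and $\{L',R'\}$ cross, because $a\in L\cap L'$, $b\in R\cap R'$, and $L\ne L'$ have equal size. A pair separated by both has $h_T=h_{T'}=1$, so $U$ also separates it at $P$. Hence $U$ uses one of these two splits.

By Lemma 9(a), some pair in $L$ has $h_T=2$ and $h_{T'}=1$. On this pair $h_U\ge2$ whenever $U$ uses $\{L,R\}$, so that event has probability at most $1/2$. By symmetry, both splits have probability $1/2$.

**Case $C\ne C'$.** The root splits cross, because $c\in C\cap C'$, $a\in P\cap P'$, and $|C|=|C'|$. A pair separated by both has $h_U=0$. So the root split of $U$ is either $\{C,P\}$, on an event $\Omega$, or $\{C',P'\}$, on its complement $\Omega'$.

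By Lemma 9(a), some pair in $P$ has $h_T=1$ and $h_{T'}=0$. On this pair $h_U\ge1$ on $\Omega$, so $\Pr(\Omega)\le1/2$. By symmetry, both events have probability $1/2$.

Take a pair in $L\times R$ whose points lie in different parts of $\pi'$. It has $h_U\ge h_T=1$ on $\Omega$ and $h_U\ge h_{T'}$ on $\Omega'$. Both inequalities must be equalities. So on $\Omega$, the split of $P$ in $U$ separates the pair.

These pairs form a connected graph on $L\cup R$, because both alternatives of Lemma 9(b) fail. If $L$ or $R$ lies in a part of $\pi'$, it equals that part, which the other then misses. If $P$ lies in two parts of $\pi'$, these are $L'$ and $R'$ because $a,b\in P$, and then $C=C'$. Therefore $U$ splits $P$ as $\{L,R\}$ on $\Omega$. Symmetrically, it splits $P'$ as $\{L',R'\}$ on $\Omega'$.

**Conclusion.** In both cases, $U$ contains $P,L,R,C$ on an event of probability $1/2$, and $P',L',R',C'$ on its complement. The expectation of $\langle w^\circ,h_U\rangle$ is at most the average of its values at $T$ and $T'$, which are the unique minimizers in their classes. Hence $U=T$ on the first event and $U=T'$ on the second. ∎
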